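\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{The Cost of Removing Reinforcement Bias:\\ Optimal Instruments without the Order Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a performance measure reacts to the policy it is used to evaluate, a learning agent settles on the wrong policy. Instrumental variables can remove this reinforcement bias, but the algorithms proposed for it need as many instruments as parameters and ignore what instruments cost. We determine the minimal cost in a nonparametric Markov decision process with any number of instruments. It is governed by an integer $s$, the order at which the Lie brackets of the first stage span the policy space. If the value is $\beta$ times differentiable and the instrument budget is $M$, the minimax squared error of the learned policy is of exact order $(\tau/M)^{\lambda}$, where $\lambda=s(\beta-1)/(s\beta-1)$ and $\tau$ is a logarithmic mixing time. We also find the minimax regret and the bias left by imperfect instruments. A generic scalar instrument has $s\sim\log_2 d$ for a $d$-dimensional policy, so one instrument suffices in every dimension. In a Gaussian benchmark, the cheapest comparison of two policies runs experiments along a shortest path in a metric defined by the first stage, and we compute its cost exactly.

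\medskip
\noindent\textbf{Keywords:} Endogeneity, Instrumental Variable, Reinforcement Bias, Markov Decision Process, Experimental Design, Minimax Regret, Lie Bracket

\medskip
\noindent\textbf{JEL Codes:} C14, C26, C44
\end{abstract}

\section{Introduction}

Firms increasingly let algorithms tune their policies against performance metrics, and the metrics react. When a delivery platform announces a new pay scheme, riders change how hard they press customers for ratings. The gap between measured and true performance therefore moves with the scheme, and an algorithm that ranks schemes by measured performance converges to the wrong one. \citet{LLWZ} call such a long-run distortion \emph{reinforcement bias} (R-bias). They build instrumental variables (IVs) into Q-learning and Actor-Critic to remove it, in a linear model with at least as many instruments as parameters. They close by asking which instruments are optimal once their financial cost is counted.

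The question matters because instruments are scarce. A pay scheme has many components, and few can be perturbed without riders reacting. The platform may have only one hidden channel, such as a small shock to its estimate of travel time. With one instrument and ten policy parameters the order condition fails, and the usual conclusion is that the best scheme cannot be learned.

An agent who changes her policy as she learns can do better. An experiment compares the announced scheme with a perturbed one. She can then announce the perturbed scheme and experiment again. The effect of the shock depends on the scheme in force, so a sequence of comparisons can end in a direction in which no single small experiment points. Such directions are described by Lie brackets, and deeper brackets are more expensive to reach. We show that their depth determines the cost of removing R-bias.

\subsection{Main Contributions}

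First, we find the minimax cost of learning the optimal policy, with upper and lower bounds that match up to constants (Theorem~\ref{th:main}). The reward and the transition law are nonparametric, the first stage may be unknown, and the measurement error may react arbitrarily to the announced policy and to the past. If the first stage has bracket order $s$ and the value has $\beta$ derivatives, the minimax regret over $T$ periods, including the cost of instruments, has exponent
\[
\frac{s\beta-1}{2s\beta-s-1}.
\]
The classical rank condition is the case $s=1$ and gives $\sqrt T$. For $\beta=2$ the exponents are $\frac12,\frac35,\frac58,\frac7{11},\dots$. Markovian dependence adds a logarithmic factor, which we show to be unavoidable. The same theorem gives the size of the bias that no budget can remove when the instrument is slightly invalid.

Second, we identify the optimal instruments for comparing two policies (Theorem~\ref{th:geo}). In a Gaussian benchmark, the smallest product of cost and mean squared error equals the noise variance times the squared distance between the policies, in a metric defined by the first stage. It is approached by experimenting along nearly shortest paths.

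Third, we count the instruments needed (Theorem~\ref{th:generic}). A generic scalar instrument has $s\sim\log_2d$ in dimension $d$. It remains sufficient when it has an arbitrary direct effect on the measured reward, provided that this effect does not vary with the policy (Corollary~\ref{cor:direct}).

\subsection{Related Works}

The closest paper is \citet{LLWZ}, whose first-stage matrix has full rank and is the same under every policy. \citet{Nambiar} use random price shocks as instruments in dynamic pricing. \citet{Gradina} obtains the sharp constant in $\sqrt T$ regret for a parametric model in which random probes move the action directly. In our terms these papers have $s=1$.

Our paper also relates to work on instruments that fail to identify the response. \citet{Ailer} recover the projection of a linear effect on the instrumented subspace and enlarge that subspace by adding instruments. \citet{LinSyrgkanis} extract a safe local policy improvement from one under-identified data set. \citet{Pennig} use a controllability-type rank condition in linear continuous-time models. We keep the instruments fixed, reach the optimum of a nonparametric objective, and determine the cost of doing so.

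The announced policy acts as a control variable in the sense of \citet{NPV}. The idea of identifying a function by iterating first-stage maps is due to \citet{Torgovitsky} and \citet{DF}; \citet{Gunsilius} treats multivariate models. Using interactions to allow a direct effect of the instrument appears in \citet{Card}. Our contribution relative to this literature is quantitative: the rates, the lower bounds, and the optimal designs.

Several tools are borrowed. The exponential representation of a family of maps, and the associated bracket condition, come from \citet{CNSW}. Lemmas~\ref{lem:word}--\ref{lem:far} are a version of the theorems of \citet{Chow} and \citet{NSW}, and Lemma~\ref{lem:far} follows the method of \citet{Bellaiche}. We prove them in the form we need. Brackets are also used for steering in extremum seeking \citep{Durr}, where the objective is measured without bias. Our outer loop is the finite-difference scheme of \citet{Fabian}; see \citet{PT} for optimal rates with unbiased observations. Burn-in periods are used as in \citet{HuWager}, imperfect instruments are modeled in the spirit of \citet{Conley}, and Theorem~\ref{th:geo} rests on the duality of \citet{Elfving}.

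Section~\ref{sec:model} gives the model and an example. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Reinforcement Bias with Few Instruments}\label{sec:model}

\subsection{Problem Setup}

An agent controls a Markov decision process (MDP) with states $S_t$, actions $A_t$, and latent reward $r(S_t,A_t)$. Neither $r$ nor the transition law is known. Policies $\pi_x$ are indexed by $x\in\R^d$, and $J(x)$ is the long-run average latent reward of $\pi_x$. Up to a constant factor, this is the Actor-Critic objective of \citet{LLWZ}. The agent seeks its maximizer $\theta^*$. She observes states, actions, and the proxy
\[
R_t=r(S_t,A_t)+\epsilon_t .
\]

She divides time into batches. At the start of a batch she chooses its length, \emph{announces} a policy $\theta\in\R^d$, and privately draws an instrument $Z\in\calZ=[-\bar z,\bar z]^q$ from a distribution of her choice. The policy \emph{implemented} throughout the batch is $h(\theta,Z)$. The smooth map $h$ is the \emph{first stage}. It satisfies $h(\theta,0)=\theta$, and we write $h_z=h(\cdot,z)$. The error may react freely to the announcement, but only weakly to $Z$. We do not assume $q\ge d$.

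Let $Z_t$ and $x_t$ be the instrument and the implemented policy in period $t$. The instrument costs $|Z_t|^2$ per period, where $|\cdot|$ is the Euclidean norm. Total cost is thus also the usual measure of total instrument strength. We study two criteria. An algorithm has \emph{budget} $M$ if it stops by a deterministic time and $\sum_t|Z_t|^2\le M$ almost surely; it is judged by the error of its output $\hat\theta$. An algorithm that runs for $T$ periods is judged by its regret
\[
\Reg(T)=\E\sum_{t=1}^T\bigl[J(\theta^*)-J(x_t)+|Z_t|^2\bigr],
\]
which charges each implemented policy its long-run loss.

\subsection{An Illustrative Example}\label{sec:example}

Let $d=2$, $q=1$, and $J(\theta)=-\frac12|\theta-\theta^*|^2$. Suppose the error has mean $b\theta_2$ under the announcement $\theta$. An agent who maximizes measured performance ends at $\theta^*+be_2$. Let the first stage be
\begin{equation}\label{eq:ex}
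h(\theta,z)=(\theta_1+z,\ \theta_2+z\theta_1).
\end{equation}
At a fixed announcement, experiments reveal $J$ only along the line with direction $(1,\theta_1)$. Gradient ascent in that direction has a whole curve of rest points, namely $\theta_1-\theta_1^*+\theta_1(\theta_2-\theta_2^*)=0$.

Now run two experiments. Announce $\theta$ and compare $Z=z$ with $Z=0$. Then announce $h_z(\theta)$ and compare $Z=-z$ with $Z=0$. The error cancels within each experiment. Since $h_{-z}(h_z(\theta))=\theta-z^2e_2$, the two effects add up to
\[
J(\theta-z^2e_2)-J(\theta).
\]
The missing direction is therefore identified. It is also expensive: a displacement of size $\delta$ requires an instrument of size $\sqrt\delta$.

\section{The IV-Path Algorithm}\label{sec:algo}

\subsection{Paths of Experiments}

A \emph{path} from $x_0$ to $x_N$ consists of links $x_l=h_{z_l}^{\varsigma_l}(x_{l-1})$, $l=1,\dots,N$, with $z_l\in\calZ\setminus\{0\}$ and $\varsigma_l\in\{1,-1\}$. Its \emph{length} is $\sum_l|z_l|$. The \emph{instrument distance} $d_h(x,x')$ is the infimum of the lengths of paths from $x$ to $x'$, and is infinite if there are none.

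Put $(y_l,y_l')=(x_{l-1},x_l)$ if $\varsigma_l=1$, and $(y_l,y_l')=(x_l,x_{l-1})$ otherwise. Then $y'_l=h(y_l,z_l)$ and
\begin{equation}\label{eq:tele}
J(x_N)-J(x_0)=\sum_l\varsigma_l\,[J(y_l')-J(y_l)].
\end{equation}
To \emph{run} link $l$, the agent announces $y_l$ for a batch of $\tau$ periods and draws $Z$ uniformly from $\{0,z_l\}$. With $R$ the last proxy reward of the batch, she records $W_l=2R$ if $Z=z_l$ and $W_l=-2R$ if $Z=0$. The sum $\sum_l\varsigma_lW_l$ estimates \eqref{eq:tele}.

\subsection{Incorporating Paths into Policy Improvement}

The algorithm estimates the policy gradient by finite differences and obtains each difference from a short path. It uses the quantities $s,\beta,\psi,\Theta$ of Section~\ref{sec:theory} and the constants $N,C_0,\delta_0$ that Lemma~\ref{lem:path} gives for $\Theta$. Let $c_1,\dots,c_{\beta-1}$ solve the Vandermonde system $\sum_jc_jj^p=\mathbb I\{p=1\}$, $p=1,\dots,\beta-1$. For a scale parameter $m\ge1$, set
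\[
n=\lfloor m^{s\beta/(s\beta-1)}\rfloor,\qquad
\delta_k=\frac{\delta_0}{\beta}k^{-1/(2\beta)},\qquad
\ell_k=C_0(\beta\delta_k)^{1/s},\qquad
\eta=\delta_n^{\beta-3/(2s)}.
\]

\begin{algorithm}[IV-Path]\label{alg}
The inputs are $m$ and a batch length $\tau$.
\begin{enumerate}
\item If $h$ is known, set $\hat h=h$. Otherwise spend at most $m$ periods on the estimate $\hat h$ of Lemma~\ref{lem:pilot}. Choose any $\theta_1\in\Theta$.
\item For $k=1,\dots,n$:
\begin{enumerate}
\item For each $i\le d$ and $j\le\beta-1$, choose an approximate path from $\theta_k$ to $\theta_k+j\delta_ke_i$. This means at most $N$ triples $(x_l,z_l,\varsigma_l)$ with these endpoints and with
\[
|z_l|\le\ell_k,\qquad|x_l-\theta_k|\le\ell_k,\qquad|\hat h(y_l,z_l)-y_l'|\le\eta\ell_k .
\]
Run its links and set $\Delta_{ij}=\sum_l\varsigma_lW_l$. If there is no such path, set $\Delta_{ij}=0$.
\item Let $G_k$ have coordinates $\delta_k^{-1}\sum_jc_j\Delta_{ij}$, and let $\theta_{k+1}$ be the projection of $\theta_k+\frac{2}{\psi k}G_k$ on $\Theta$.
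\end{enumerate}
\item Output $\hat\theta=\theta_{n+1}$, and use it with $Z=0$ in any remaining periods.
\end{enumerate}
\end{algorithm}

The paths can be chosen measurably by the Jankov--von Neumann selection theorem.

\section{Theoretical Analysis via Lie Brackets}\label{sec:theory}

\subsection{Overview of Main Results}

For a smooth function $f$, let $\calT f$ be the formal Taylor series of $f\circ h_z$ at $z=0$. Then $\calT$ is a power series in $z$ whose coefficients are differential operators and whose constant term is the identity. Write
\begin{equation}\label{eq:log}
\log\calT=\sum_{\mu\ne0}z^\mu X_\mu ,
\end{equation}
where $\mu$ ranges over multi-indices. Each $X_\mu$ is a vector field. Indeed, each coefficient of the identity $\calT^k(fg)=(\calT^kf)(\calT^kg)$ is polynomial in $k$, and differentiating at $k=0$ gives the Leibniz rule. The fields with $|\mu|=1$ are the columns of the usual first-stage matrix $D_zh(\theta,0)$.

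Give $X_\mu$ the \emph{weight} $|\mu|=\sum_i\mu_i$, and give an iterated Lie bracket the sum of the weights of its factors. Let $\g_w$ be the real span of the brackets of weight at most $w$, including those with a single factor. The \emph{order} of the first stage at $\theta$ is
\[
s(\theta)=\min\{w:\ \text{the vectors }Y(\theta),\ Y\in\g_w,\text{ span }\R^d\}\in\{1,2,\dots,\infty\}.
\]
The classical rank condition says that $s(\theta)=1$. In \eqref{eq:ex}, $X_1=(1,\theta_1)$ and $X_2=(0,-\frac12)$, so $s(\theta)=2$.

A heuristic calculation explains the rates. Comparing policies at distance $\delta$ takes instruments of size $\delta^{1/s}$, so a budget $M$ buys about $M\delta^{-2/s}/\tau$ comparisons. A finite-difference gradient then has standard error $\delta^{1/s-1}(\tau/M)^{1/2}$ and bias $\delta^{\beta-1}$. Balancing the two gives a squared error of $(\tau/M)^\lambda$, where
\[
\lambda=\frac{s(\beta-1)}{s\beta-1}\in\Bigl(\frac12,1\Bigr].
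\]

\subsection{Key Assumptions}

Fix constants $L\ge1$, $\psi>0$, $\rho\in[0,1)$, $\kappa\in[0,1]$, an integer $\beta\ge2$, and a closed ball $\Theta\subset\R^d$.

\begin{assumption}\label{as:h}
The map $h$ is $C^\infty$, $h(\theta,0)=\theta$, and $\|D_\theta h(\theta,z)-I\|\le\min\{L|z|,\frac12\}$ on $\R^d\times\calZ$.
\end{assumption}

\begin{assumption}\label{as:mdp}
We have $|r|\le L$. Under each $\pi_x$ and from every initial state $S_1$, $|\E\, r(S_t,A_t)-J(x)|\le L\rho^t$ for all $t\ge1$.
\end{assumption}

\begin{assumption}\label{as:err}
For a given batch, let $\calG$ be the $\sigma$-algebra of everything that precedes the draw of $Z$, including the announcement $\theta$. Given $(\calG,Z)$, states and actions in the batch follow the MDP under $\pi_{h(\theta,Z)}$. For each period $t$ of the batch there is a $\calG$-measurable $b_t$ such that
\begin{equation}\label{eq:valid}
\bigl|\E[\epsilon_t\mid\calG,Z]-b_t\bigr|\le\kappa|Z|,\qquad\E[\epsilon_t^2\mid\calG,Z]\le L^2 .
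\end{equation}
\end{assumption}

\begin{assumption}\label{as:J}
The partial derivatives of $J$ up to order $\beta$ are continuous and bounded by $L$. The maximum of $J$ over $\R^d$ is attained at $\theta^*\in\Theta$, and $(\theta-\theta^*)^\top\nabla J(\theta)\le-\psi|\theta-\theta^*|^2$ on $\Theta$.
\end{assumption}

Assumption~\ref{as:h} makes each $h_z$ a diffeomorphism. Assumption~\ref{as:mdp} follows from uniform geometric ergodicity. In Assumption~\ref{as:err} the instrument is valid if $\kappa=0$, while $\kappa>0$ lets the error react in part to the implemented policy. Errors may be serially dependent and correlated with the noise in actions and transitions. The inequality in Assumption~\ref{as:J} is the type of condition that \citet{LLWZ} impose on the policy gradient.

We call $h$ \emph{estimable} if, by holding $(\theta,z)$ fixed for $n'$ periods, the agent can estimate $h(\theta,z)$ to within $L/\sqrt{n'}$ with probability at least $\frac34$, conditionally on any past. For example, she may regress actions on states.

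\subsection{The Minimax Cost of Removing R-Bias}

Let $\tau_M=\max\{1,\lceil\log M/\log(1/\rho)\rceil\}$, with $\tau_M=1$ if $\rho=0$.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:h} holds, that $s=\max_{\Theta}s(\theta)$ is finite and attained at an interior point of $\Theta$, and that $L$ is large enough given $(\psi,\beta,\Theta)$. Take suprema over all MDPs, policy families, and errors that satisfy Assumptions~\ref{as:mdp}--\ref{as:J}. Then, for all large $M$ and $T$,
\begin{align}
\inf_{\text{budget }M}\ \sup\ \E|\hat\theta-\theta^*|^2&\asymp\Bigl(\frac{\tau_M}{M}+\kappa^2\Bigr)^{\lambda},\label{eq:budget}\\
\inf\ \sup\ \Reg(T)&\asymp\tau_T^{\lambda/(1+\lambda)}\,T^{1/(1+\lambda)}+\kappa^{2\lambda}T.\label{eq:regret}
\end{align}
The implied constants do not depend on $\rho$ or $\kappa$, and the thresholds for $M$ and $T$ do not depend on $\kappa$. The lower bounds hold when $h$ and the transition law are known. Algorithm~\ref{alg} attains the upper bounds when $h$ is known or estimable.
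\end{theorem}

The main step in the lower bound is to find a perturbation of $J$ that moves the optimum but is nearly invisible to every experiment, at every announcement. We obtain it by truncating the instrument distance and smoothing it at the Euclidean scale. For the upper bound, errors in $\hat h$ leave gaps between consecutive links. These gaps are multiplied by $\nabla J$, which is small near the optimum, so estimating the first stage does not change the rate.

\begin{remark}
Markovian dependence divides the budget by $\tau_M$. An imperfect instrument leaves a policy bias of order $\kappa^\lambda$ however much is spent. Under the rank condition this bias is proportional to $\kappa$. When $s\ge2$ we have $\lambda<1$, so small violations are magnified.
\end{remark}

\begin{remark}
When $\rho=\kappa=0$, Algorithm~\ref{alg} uses $O(n)$ periods and has squared error $O(n^{-(\beta-1)/\beta})$. This is the rate of \citet{PT} for unbiased rewards. Having few instruments thus raises the order of the instrument cost but not the order of the sample size.
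\end{remark}

The exclusion restriction can also be relaxed. Define $\tilde s(\theta)$ like $s(\theta)$, but using only brackets with at least two factors.

\begin{corollary}\label{cor:direct}
Let $h$ be known, and replace $b_t$ in \eqref{eq:valid} by $b_t+\chi(Z)$, where $\chi$ is an unknown fixed function. If $\tilde s=\max_\Theta\tilde s(\theta)$ is finite, then the upper bounds of Theorem~\ref{th:main} hold with $\tilde s$ in place of $s$.
\end{corollary}

\subsection{Optimal Instruments}

To obtain an exact constant, consider a benchmark with a single state and
\begin{equation}\label{eq:bench}
R_t=J(h(\theta_t,Z_t))+b(\theta_t)+\xi_t .
\end{equation}
Here $\theta_t$ is the announcement in period $t$, the $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, $h$ is known, and $J$ and $b$ range over all bounded smooth functions. Fix policies $\theta\ne\theta'$. Let $V(M)$ be the minimax mean squared error for estimating $J(\theta')-J(\theta)$, over all adaptive algorithms with budget $M$.

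\begin{theorem}\label{th:geo}
Suppose that Assumption~\ref{as:h} holds and the order is finite at every point of $\R^d$. Then $M\,V(M)\ge\sigma^2d_h(\theta,\theta')^2$ for every $M>0$, and
\[
\lim_{M\to\infty}M\,V(M)=\sigma^2d_h(\theta,\theta')^2 .
\]
The limit is approached by choosing a nearly shortest path and dividing the budget among its links in proportion to $|z_l|$.
\end{theorem}

In \eqref{eq:ex}, a link changes $\theta_2-\theta_1^2/2$ by $\pm z_l^2/2$. A path of length $\ell$ that restores $\theta_1$ has $|z_l|\le\ell/2$ for all $l$, so it moves $\theta_2$ by at most $\ell^2/4$. The two experiments of Section~\ref{sec:example} are therefore optimal.

For a second example take $d=3$, $q=2$, and $h(\theta,z)=\theta+(z_1,z_2,\frac12(\theta_1z_2-\theta_2z_1))$. A path whose first two coordinates trace a closed polygon moves $\theta_3$ by the signed area of the polygon. The isoperimetric inequality gives $d_h(\theta,\theta+ue_3)^2=4\pi|u|$. The cheapest way to evaluate a change in $\theta_3$ is to move the other two components of the policy around a circle.

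\subsection{How Many Instruments Are Needed}

Let $n_q(w)$ be the dimension of the weight-$w$ part of the free Lie algebra on the symbols $X_\mu$. By the Poincar\'e--Birkhoff--Witt theorem, $\prod_{w\ge1}(1-t^w)^{n_q(w)}=2-(1-t)^{-q}$. Define
\[
s_q(d)=\min\{w:n_q(1)+\dots+n_q(w)\ge d\}.
\]

\begin{theorem}\label{th:generic}
\begin{enumerate}
\item[(i)] Fix $\theta$. Every first stage has $s(\theta)\ge s_q(d)$. There is a nonzero polynomial in finitely many Taylor coefficients of $h$ at $(\theta,0)$ such that, off its zero set, $s(\cdot)=s_q(d)$ and $\tilde s(\cdot)\le2s_1(d)+1$ in a neighborhood of $\theta$.
\item[(ii)] Suppose that $h$ is real-analytic and has infinite order on an open set. Then that set contains a ball on which some function $f$ with nonvanishing gradient satisfies $f\circ h_z=f$ for all small $z$.
\end{enumerate}
\end{theorem}

In case (ii), small experiments in the ball cannot distinguish $(J,b)$ from $(J+f,b-f)$ in \eqref{eq:bench}. A bracket condition is thus necessary for local identification.

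For $q=1$ the product above equals $(1-2t)/(1-t)$. Hence $n_1(w)\sim2^w/w$ and $s_1(d)\sim\log_2d$. This logarithmic growth is due to the dependence of the first stage on the policy. If $h(\theta,z)-\theta$ does not depend on $\theta$, all brackets with two or more factors vanish, and a scalar instrument has $s\ge d$. Table~\ref{tab} shows what an additional instrument buys.

\begin{table}[ht]
\centering
\caption{Generic Order and Minimax Regret ($\beta=2$, $\rho=\kappa=0$)}\label{tab}
\begin{tabular}{lccccc}
\toprule
Order $s$&1&2&3&4&5\\
\midrule
Minimax regret&$T^{1/2}$&$T^{3/5}$&$T^{5/8}$&$T^{7/11}$&$T^{9/14}$\\
Largest $d$ with one instrument&1&2&4&7&13\\
Largest $d$ with two instruments&2&6&18&49&141\\
Largest $d$ with three instruments&3&12&48&180&714\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

An agent who can change her policy does not need the order condition to remove R-bias. The cost of removing it is determined by the bracket order of the first stage, and the cheapest comparisons follow shortest paths of experiments.

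Several questions remain. Our constants depend on $d$ and $h$ and may be large. The algorithm takes $s$, $\beta$, $\kappa$, and the other constants of the model class as inputs. The exact constant in Theorem~\ref{th:geo} is proved only for the benchmark \eqref{eq:bench}, and we do not claim that Corollary~\ref{cor:direct} is sharp. Finally, our instruments perturb the policy for a whole batch, so the results do not cover IV-Q-learning with period-by-period instruments.

\appendix
\section{Technical Lemmas}

Throughout, $c$ and $C$ are positive constants that may change from line to line. Assumption~\ref{as:h} gives $|h_z^{\pm1}(x)-x|\le C|z|(1+|x|)$. Hence a path of bounded length that starts in a bounded set stays within $C$ times its length of its starting point.

A \emph{word} is a family of maps $g_t=h_{tv_N}^{\pm1}\circ\dots\circ h_{tv_1}^{\pm1}$ with fixed $v_l\in\R^q$, defined for small $t\in\R$. Let $\calT[g]$ be the formal Taylor series in $t$ of the operator $f\mapsto f\circ g_t$. Then $\calT[g\circ g']=\calT[g']\calT[g]$. A word or path is \emph{balanced} if each map $h_z$ occurs in it as often as its inverse.

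\begin{lemma}\label{lem:word}
For every bracket $Y$ of weight $w$ there is a word with $g_t(x)=x+t^wY(x)+O(|t|^{w+1})$, locally uniformly in $x$. If $Y$ has at least two factors, the word can be taken balanced.
\end{lemma}

\begin{proof}
Let $\calL_w$ be the set of fields $Y$ such that some word has $\log\calT[g]=t^wY+O(t^{w+1})$. Applying $\calT[g]$ to the coordinate functions then gives the stated expansion. Composition, inversion, and rescaling of $t$ show that $\calL_w$ is a vector space. Group commutators of words show that $[\calL_u,\calL_w]\subset\calL_{u+w}$, and such commutators are balanced. It remains to show that $X_\mu\in\calL_{|\mu|}$.

Fix $v\in\R^q$ and put $Y_k=\sum_{|\mu|=k}v^\mu X_\mu$. Define
\[
U_1(t)=\exp\Bigl(\sum_kt^kY_k\Bigr),\qquad U_{j+1}(t)=U_j(t)^{2^j}\,U_j(2t)^{-1}.
\]
Each $U_j$ is the series of a word. The Baker--Campbell--Hausdorff formula and induction on $j$ give two facts. First, $\log U_j=O(t^j)$. Second, the coefficient of $t^k$ in $\log U_j$ is $\prod_{i=1}^{j-1}(2^i-2^k)\,Y_k$ plus a combination of brackets of $Y_1,\dots,Y_{k-1}$ of weight $k$. For $j=k$ this coefficient lies in $\calL_k$ and the product is nonzero. Induction on $k$ gives $Y_k\in\calL_k$. As $v$ varies, the fields $Y_k$ span all $X_\mu$ with $|\mu|=k$.
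\end{proof}

\begin{lemma}\label{lem:path}
Suppose $s(\cdot)\le s$ on a compact set $K$. There are $N$, $C_0$, and $\delta_0\in(0,1]$ with the following property. If $\theta\in K$ and $|\theta'-\theta|\le\delta_0$, some path from $\theta$ to $\theta'$ has at most $N$ links, has length at most $C_0|\theta'-\theta|^{1/s}$, and stays within that distance of $\theta$. If $\tilde s(\cdot)\le s$ on $K$, the path can be taken balanced.
\end{lemma}

\begin{proof}
By compactness we may work on a closed ball on which brackets $Y_1,\dots,Y_d$ of weights $w_i\le s$ form an invertible matrix $Y(\theta)$. Let $g^i$ be their words from Lemma~\ref{lem:word}. For small $u\in\R^d$, let $\Phi_\theta(u)$ be the result of applying to $\theta$, for $i=1,\dots,d$ in turn, the map $g^i_t$ with $t=|u_i|^{1/w_i}$, or its inverse if $u_i<0$. Then $\Phi_\theta$ is continuous and
\[
\Phi_\theta(u)=\theta+Y(\theta)u+O(|u|^{1+1/s}),
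\]
uniformly in $\theta$. If $|\theta'-\theta|$ is small, the map $u\mapsto u+Y(\theta)^{-1}(\theta'-\Phi_\theta(u))$ sends the closed ball of radius $2\|Y(\theta)^{-1}\||\theta'-\theta|$ into itself. By Brouwer's theorem, $\Phi_\theta(u)=\theta'$ for some $u$ in this ball. The resulting path has a bounded number of links and length $O(|u|^{1/s})$. It is balanced if the $g^i$ are.
\end{proof}

\begin{lemma}\label{lem:far}
If $s(\theta^\circ)=s<\infty$, there are a unit vector $v$ and $c_*>0$ such that $d_h(\theta^\circ,\theta^\circ+\delta v)\ge c_*\delta^{1/s}$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
Call a smooth function $f$ \emph{$w$-flat} if $V_1\cdots V_kf(\theta^\circ)=0$ whenever $k\ge0$, $V_i\in\g_{u_i}$, and $\sum_iu_i<w$.

\emph{Step 1: some $s$-flat function $\zeta$ has $\nabla\zeta(\theta^\circ)\ne0$.} Choose $Y_i\in\g_{w_i}$ with $w_1\le\dots\le w_d=s$ such that, for every $w$, the vectors $Y_i(\theta^\circ)$ with $w_i\le w$ form a basis of $\{Y(\theta^\circ):Y\in\g_w\}$. Consider the functionals
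\[
\Lambda_af=Y_1^{a_1}\cdots Y_d^{a_d}f(\theta^\circ),\qquad|a|\le s .
\]
Their leading terms are distinct monomials in a basis of directional derivatives, so they are linearly independent. Choose a polynomial $\zeta$ with $\Lambda_a\zeta=1$ for $a=(0,\dots,0,1)$ and $\Lambda_a\zeta=0$ otherwise.

It suffices to show that each functional $f\mapsto V_1\cdots V_kf(\theta^\circ)$ of total weight below $s$ lies in the span of the $\Lambda_a$ with $\sum_ia_iw_i<s$. We use induction on $k$. Exchanging adjacent factors changes the product by one with $k-1$ factors and the same weight. So, modulo the span, the factors may be permuted freely. Write each $V_i$ as a real combination of the $Y_j$ with $w_j\le u_i$, plus a field in $\g_{u_i}$ that vanishes at $\theta^\circ$, and expand. A term containing a vanishing field becomes zero when that field is moved to the far left. Every other term can be permuted into some $\Lambda_a$.

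\emph{Step 2: if $f$ is $w$-flat and $x$ is reached from $\theta^\circ$ by a path of length $\ell\le1$, then $|f(x)|\le C_f\ell^w$.} We use induction on $w\ge1$. By \eqref{eq:log},
\[
f(h_z^{\pm1}(x))-f(x)=\sum_{1\le|\mu|<w}z^\mu P_\mu^\pm f(x)+O(|z|^w),
\]
where $P^\pm_\mu$ is a combination of products of the $X$'s with total weight $|\mu|$. The function $P_\mu^\pm f$ is $(w-|\mu|)$-flat, so it is $O(\ell^{w-|\mu|})$ along the path. Link $l$ therefore changes $f$ by $O(|z_l|\ell^{w-1})$. Summing over links and using $f(\theta^\circ)=0$ proves the claim.

Finally, take $v$ in the direction of $\nabla\zeta(\theta^\circ)$. Then $\zeta(\theta^\circ+\delta v)\ge c\delta$, and Step 2 applies.
\end{proof}

The next lemma is a variant of Friedrichs' commutator estimate. Let $\phi$ be a smooth even probability density supported in the unit ball, and put $\phi_\varepsilon=\varepsilon^{-d}\phi(\cdot/\varepsilon)$.

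\begin{lemma}\label{lem:smooth}
Let $g$ be bounded and Borel, with $|g\circ h_z-g|\le|z|$ for all $z\in\calZ$. Then $g_\varepsilon=g*\phi_\varepsilon$ satisfies
\[
|g_\varepsilon\circ h_z-g_\varepsilon|\le|z|\Bigl(1+C\sup_{|x-y|\le2\varepsilon}|g(x)-g(y)|\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $x$ and $z$, and let $k(y)=\phi_\varepsilon(h_z(y)-h_z(x))\det Dh_z(y)$. This is a probability density, and a change of variables gives $g_\varepsilon(h_z(x))=\int g(h_z(y))k(y)\,dy$. By Assumption~\ref{as:h},
\[
|h_z(y)-h_z(x)-(y-x)|\le\min\{L|z|,\tfrac12\}\,|y-x|,\qquad\det Dh_z=1+O(|z|).
\]
Hence $k$ vanishes for $|y-x|>2\varepsilon$, and $|k(y)-\phi_\varepsilon(y-x)|\le C|z|\varepsilon^{-d}$. The claim follows from
\[
g_\varepsilon(h_z(x))-g_\varepsilon(x)=\int[g(h_z(y))-g(y)]k(y)\,dy+\int[g(y)-g(x)][k(y)-\phi_\varepsilon(y-x)]\,dy.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bump}
In the setting of Theorem~\ref{th:main}, let $\theta^\circ$ be an interior point of $\Theta$ of order $s$. There is $\omega_0>0$ such that for each $\omega\in(0,\omega_0]$ some smooth function $f$ satisfies:
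\begin{enumerate}
\item[(i)] $0\le f\le\omega$, and the partial derivatives of $f$ up to order $\beta$ are bounded by $\psi/d$;
\item[(ii)] $|f\circ h_z-f|\le\omega|z|$ on $\R^d$ for all $z\in\calZ$;
\item[(iii)] $|\nabla f(\theta_\omega)|\ge c\,\omega^\lambda$ at a point $\theta_\omega$, where $\theta_\omega\to\theta^\circ$ as $\omega\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\delta$ by $\delta^{\beta-1/s}=\omega$, so that $\delta^{\beta-1}=\omega^\lambda$. With $c_*$ and $v$ from Lemma~\ref{lem:far}, put $a=c_*\delta^{1/s}$ and $g=\min\{d_h(\theta^\circ,\cdot),a\}$. The sets $\{d_h(\theta^\circ,\cdot)<u\}$ are $\sigma$-compact, so $g$ is Borel. It satisfies $|g\circ h_z-g|\le|z|$, $g(\theta^\circ)=0$, and $g(\theta^\circ+\delta v)=a$.

By Lemma~\ref{lem:path}, $|g(x)-g(y)|\le C_0|x-y|^{1/s}$ near $\theta^\circ$. Choose $\varepsilon$ so that $C_0\varepsilon^{1/s}=a/4$; it is a fixed multiple of $\delta$. Then $g_\varepsilon(\theta^\circ+\delta v)-g_\varepsilon(\theta^\circ)\ge a/2$. Hence $|\nabla g_\varepsilon|\ge a/(2\delta)$ at some point $\theta_\omega$ of the segment between these two points. Derivatives of $g_\varepsilon$ of order $j$ are bounded by $Ca\varepsilon^{-j}\le C\delta^{1/s-j}$. Take $f=c'\omega g_\varepsilon$ with a small constant $c'$. Then (i) and (iii) hold, and (ii) follows from Lemma~\ref{lem:smooth}.
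\end{proof}

\begin{lemma}\label{lem:pilot}
Let $h$ be estimable, let $K$ be a cube, and let $\gamma>0$. For large $m$, at most $m$ periods suffice to construct $\hat h$ such that, with probability at least $1-1/m$,
\[
|\hat h(\theta,z)-h(\theta,z)|\le m^{-1/2+\gamma}|z|\quad\text{on }K\times\calZ .
\]
\end{lemma}

\begin{proof}
Fix a small $u>0$ and an integer $p\ge1/(2u)$. Divide $K\times\calZ$ into congruent boxes with sides of order $m^{-u}$, and place in each an equally spaced grid with $p+1$ points per axis. At each grid point take the coordinatewise median of $\lceil C\log m\rceil$ estimates, each based on $n'\asymp m^{1-u(d+q)}/\log m$ periods. By the Azuma--Hoeffding inequality and a union bound, all medians are within $C/\sqrt{n'}$ of the truth with probability at least $1-1/m$.

Interpolate the medians in each box by a polynomial of degree $p$ in each variable, and let $\hat H$ be its $z$-derivative. On the event above,
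\[
\|\hat H-D_zh\|\le C\bigl(m^{-up}+m^u/\sqrt{n'}\bigr)\le m^{-1/2+\gamma}
\]
if $u$ is small and $m$ is large. Put $\hat h(\theta,z)=\theta+\int_0^1\hat H(\theta,tz)z\,dt$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

Write $\bar T=M$ for \eqref{eq:budget} and $\bar T=T$ for \eqref{eq:regret}. Put $\tau=\tau_{\bar T}$, so that $\rho^\tau\le1/\bar T$.

\subsection{Upper Bounds}

For a small constant $c_0\le1$, run Algorithm~\ref{alg} with
\[
m=\min\{c_0M/\tau,\ \kappa^{-2}\}\qquad\text{or}\qquad m=\min\{c_0(T/\tau)^{1/(1+\lambda)},\ \kappa^{-2}\},
\]
respectively. We may assume that $m$ exceeds a large constant. Otherwise $\kappa$ is bounded below, and any fixed policy in $\Theta$ with $Z=0$ attains both bounds. We have $\delta_n^{\beta-1/s}\asymp m^{-1/2}$, $n\le m^2$, and $m\le\bar T$. Therefore, for $k\le n$,
\begin{equation}\label{eq:small}
\kappa\le C\delta_k^{\beta-1/s},\qquad\rho^\tau\le1/m\le C\delta_k^\beta .
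\end{equation}

\paragraph{Feasibility.}
The instrument cost is at most
\[
Cm+C\tau\sum_{k\le n}\delta_k^{2/s}\le Cm+C\tau n^{1-1/(s\beta)}\le C\tau m .
\]
In the budget problem this is at most $M$ if $c_0$ is small. In the regret problem, $n\le c_0(T/\tau)^{s\beta/(2s\beta-s-1)}\le c_0T/\tau$, because $s\beta\ge s+1$. So Steps 1 and 2 take at most $m+Cn\tau\le T$ periods.

\paragraph{The first stage.}
Let $K$ be a cube containing all points within $C_0$ of $\Theta$. Since $\eta\asymp m^{-1/2}\delta_n^{-1/(2s)}$ exceeds $m^{-1/2}$ by a positive power of $m$, Lemma~\ref{lem:pilot} gives $|\hat h-h|\le\eta|z|$ on $K\times\calZ$ outside an event of probability $1/m$. That event adds at most $C/m\le Cm^{-\lambda}$ to the squared error and $CTm^{-\lambda}$ to the regret.

Condition on a successful Step 1. The exact path of Lemma~\ref{lem:path} is then an approximate path, so one exists. Moreover, every approximate path satisfies $|h(y_l,z_l)-y'_l|\le2\eta\ell_k$.

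\paragraph{The gradient estimate.}
By Assumptions~\ref{as:mdp} and \ref{as:err}, a link satisfies $\E[W_l^2\mid\calG]\le16L^2$ and
\begin{equation}\label{eq:link}
\bigl|\E[W_l\mid\calG]-J(h(y_l,z_l))+J(y_l)\bigr|\le2L\rho^\tau+\kappa|z_l|,
\end{equation}
because $b_t$ cancels. By \eqref{eq:small}, the right side is at most $C\delta_k^\beta$.

Let $u_k=|\theta_k-\theta^*|$. Since $\nabla J(\theta^*)=0$, we have $|\nabla J|\le C(u_k+\ell_k)$ within $3\ell_k$ of $\theta_k$. Hence
\[
|J(h(y_l,z_l))-J(y_l')|\le C\eta\ell_k(u_k+\ell_k).
\]
The identity \eqref{eq:tele} also holds for approximate paths. Taylor's theorem and the choice of the $c_j$ give
\[
\Bigl|\delta_k^{-1}\sum_jc_j[J(\theta_k+j\delta_ke_i)-J(\theta_k)]-\partial_iJ(\theta_k)\Bigr|\le C\delta_k^{\beta-1}.
\]
Let $\E_k$ denote conditional expectation at the start of iteration $k$. Combining these bounds,
\[
|\E_kG_k-\nabla J(\theta_k)|\le C\delta_k^{\beta-1}+C\eta\delta_k^{1/s-1}u_k+C\eta\delta_k^{2/s-1}.
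\]
Here $\eta\delta_k^{2/s-1}\le\delta_k^{\beta-1}$. Also $\eta\delta_k^{1/s-1}\le\delta_n^{\beta-1-1/(2s)}$, which tends to zero as $m\to\infty$. For large $m$, therefore,
\begin{equation}\label{eq:grad}
|\E_kG_k-\nabla J(\theta_k)|\le C\delta_k^{\beta-1}+\frac\psi4u_k,\qquad\E_k|G_k|^2\le C\delta_k^{-2}.
\end{equation}

\paragraph{Convergence.}
Let $\alpha_k=2/(\psi k)$ and $p=(\beta-1)/\beta$. Projection on $\Theta$ does not increase the distance to $\theta^*$. Assumption~\ref{as:J}, \eqref{eq:grad}, and Young's inequality give
\[
\E_ku_{k+1}^2\le(1-\psi\alpha_k)u_k^2+C\alpha_k\delta_k^{2\beta-2}+C\alpha_k^2\delta_k^{-2}\le\Bigl(1-\frac2k\Bigr)u_k^2+Ck^{-1-p}.
\]
Induction from $k=2$ yields $\E u_k^2\le Ck^{-p}$. Thus $\E|\hat\theta-\theta^*|^2\le Cn^{-p}\le Cm^{-\lambda}$, which is the upper bound in \eqref{eq:budget}.

Policies implemented in iteration $k$ lie within $C\ell_k$ of $\theta_k$. Each period of that iteration therefore has expected regret at most $C(\E u_k^2+\ell_k^2)\le Ck^{-1/(s\beta)}$, where we used $p\ge1/(s\beta)$. Steps 1 and 2 contribute $C\tau m$ in total, and Step 3 contributes $CTm^{-\lambda}$. Substituting $m$ gives the upper bound in \eqref{eq:regret}.

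\subsection{Lower Bounds}

\paragraph{Two value functions.}
Take $f$ and $\theta_\omega$ from Lemma~\ref{lem:bump}, with $\omega\le\omega_0$ to be chosen, and let $\bar R$ be the diameter of $\Theta$. Fix a smooth nondecreasing function $\Psi$ that equals $\psi t$ for $t\le\bar R^2$ and is constant for large $t$. Put
\[
J_0(x)=-\Psi(|x-\theta_\omega|^2),\qquad J_1=J_0+f .
\]
The maximizer of $J_0$ is $\theta_0^*=\theta_\omega$. Decrease $\omega_0$ if necessary. Since $0\le f\le\omega$, the maximizer $\theta_1^*$ of $J_1$ lies within $\sqrt{\omega/\psi}$ of $\theta_\omega$, and both maximizers lie in $\Theta$.

On the ball of radius $\bar R$ about $\theta_\omega$ we have $-3\psi I\preceq\nabla^2J_1\preceq-\psi I$. So both functions satisfy Assumption~\ref{as:J}. Since $\nabla J_1(\theta_\omega)=\nabla f(\theta_\omega)$, we also have $|\theta_1^*-\theta_0^*|\ge c\,\omega^\lambda$. It follows that, for every $x\in\R^d$,
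\begin{equation}\label{eq:sep}
\sum_{i=0,1}|x-\theta_i^*|^2\ge c\,\omega^{2\lambda},\qquad\sum_{i=0,1}[J_i(\theta_i^*)-J_i(x)]\ge c\,\omega^{2\lambda}.
\end{equation}
In all the models below, $\pi_x$ plays the action $x$.

\paragraph{The terms in $\kappa$.}
Let $\kappa>0$ and $\omega=\min\{\kappa,\omega_0\}$. Take a single state and i.i.d.\ standard normal $\xi_t$. Model 0 has reward $J_0(A_t)$ and error $\xi_t$. Model 1 has reward $J_1(A_t)$ and error $\xi_t-f(A_t)$. By Lemma~\ref{lem:bump}(ii), model 1 satisfies \eqref{eq:valid} with $b_t=-f(\theta)$. The two models generate the same data. By \eqref{eq:sep}, the worst-case squared error is at least $c\kappa^{2\lambda}$ and the worst-case regret is at least $c\kappa^{2\lambda}T$.

\paragraph{The terms in $\tau$.}
We now use valid instruments and delay the effect of $f$. Put
\[
\omega^2=\frac{\tau}{32M}\quad\text{for \eqref{eq:budget}},\qquad\omega^2=\Bigl(\frac\tau T\Bigr)^{1/(1+\lambda)}\quad\text{for \eqref{eq:regret}}.
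\]
For large $\bar T$ we have $\omega\le\min\{\omega_0,\bar T^{-1/8}\}$. Let $D=\lfloor\tau/16\rfloor$ and $D'=\max\{D,1\}\ge\tau/32$. If $D\ge1$, then $D\le\log\bar T/(8\log(1/\rho))$, so $\omega\le\rho^D$.

Let the state record the last $D$ actions. The reward is $J_0(A_t)$ in model 0 and $J_0(A_t)+f(A_{t-D})$ in model 1. The values are $J_0$ and $J_1$. Under a fixed policy, the reward in period $t$ differs from the value by at most $\omega\le\rho^t$ if $t\le D$, and equals it if $t>D$. So Assumption~\ref{as:mdp} holds.

Divide each batch into consecutive blocks of $D'$ periods, the last possibly shorter. Let $\xi_t$ be standard normal, constant on each block, and independent across blocks. In model 0 the error is $\xi_t$. In model 1 it is $\xi_t+b_t$, where $b_t=-f(A_{t-D})$ in the first $D$ periods of a batch and $b_t=-f(\theta)$ afterwards. In both cases $b_t$ is determined before $Z$ is drawn. So Assumption~\ref{as:err} holds with $\kappa=0$.

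The data in the two models differ only in blocks that come after the first $D$ periods of a batch. A batch of length $B$ has at most $B/D'$ such blocks. Each supplies one normal observation, whose mean differs between the models by $|f(h(\theta,Z))-f(\theta)|\le\omega|Z|$. Let $P_i$ be the law of the history in model $i$. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_0\,\|\,P_1)\le\frac{16\omega^2}{\tau}\,\E_0\sum_t|Z_t|^2 .
\end{equation}

In the budget problem, \eqref{eq:KL} is at most $\frac12$. By Pinsker's inequality, $\min\{P_0,P_1\}$ then has mass at least $\frac12$. Integrating \eqref{eq:sep} at $x=\hat\theta$ against this measure shows that one of the two mean squared errors is at least $c(\tau/M)^\lambda$.

In the regret problem, either the regret in model 0 is at least $\tau/(32\omega^2)$, or \eqref{eq:KL} is at most $\frac12$. In the second case the same argument, applied to each $x_t$, shows that one of the two regrets is at least $cT\omega^{2\lambda}$. Both $\tau/\omega^2$ and $T\omega^{2\lambda}$ equal $\tau^{\lambda/(1+\lambda)}T^{1/(1+\lambda)}$.

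Taking the larger of the bounds in $\kappa$ and in $\tau$ completes the proof.\qed

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
Run Algorithm~\ref{alg} with $\tilde s$ in place of $s$, using the exact balanced paths of Lemma~\ref{lem:path}. The conditional mean in \eqref{eq:link} acquires the extra term $\chi(z_l)-\chi(0)$. On a balanced path, $\sum_l\varsigma_l[\chi(z_l)-\chi(0)]=0$. Thus \eqref{eq:grad} still holds, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
The order is upper semicontinuous, hence bounded on compact sets. By Lemma~\ref{lem:path}, $d_h$ is finite and continuous.

For the upper bound, take a path of length $\ell$ from $\theta$ to $\theta'$. For link $l$, announce $y_l$, use $Z=z_l$ for $\lfloor M/(\ell|z_l|)\rfloor$ periods, and use $Z=0$ for $\lceil M^2\rceil$ periods. The total cost is at most $M$. The difference of the two sample means is unbiased for $J(y'_l)-J(y_l)$. By \eqref{eq:tele}, the signed sum of these differences is unbiased for $J(\theta')-J(\theta)$, and its variance is $(1+o(1))\sigma^2\ell^2/M$. Taking the infimum over paths gives $\limsup MV(M)\le\sigma^2d_h(\theta,\theta')^2$.

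For the lower bound, let $g=\min\{d_h(\theta,\cdot),d_h(\theta,\theta')\}$. It is continuous and constant outside a bounded set, so it is uniformly continuous. Fix a small $\gamma>0$. By Lemma~\ref{lem:smooth}, for small $\varepsilon$ the function $f=g_\varepsilon$ satisfies
\[
|f\circ h_z-f|\le(1+\gamma)|z|,\qquad f(\theta')-f(\theta)\ge d_h(\theta,\theta')-\gamma .
\]
Let $(J,b)=(uf,-uf)$ with $u\sim\mathcal N(0,v_0)$. Under any adaptive algorithm, the posterior of $u$ is normal with precision
\[
\frac1{v_0}+\frac1{\sigma^2}\sum_t[f(h(\theta_t,Z_t))-f(\theta_t)]^2\le\frac1{v_0}+\frac{(1+\gamma)^2M}{\sigma^2}.
\]
The Bayes risk, and hence $V(M)$, is at least $(d_h(\theta,\theta')-\gamma)^2$ divided by the right side. Let $v_0\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
(i) We have $\dim\g_w\le n_q(1)+\dots+n_q(w)$, which gives $s(\theta)\ge s_q(d)$. The value at $\theta$ of any bracket is a polynomial in finitely many Taylor coefficients of $h$, and so is the determinant of any $d$ brackets. A determinant that is nonzero at $\theta$ remains nonzero nearby. It therefore suffices to give one example for each of the two properties and to multiply the two determinants. Any finite list of fields $X_\mu$ is realized locally by letting $h_z$ be the time-one flow of $\sum_\mu z^\mu X_\mu$.

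Let $s=s_q(d)$. Take the quotient of the free Lie algebra by all elements of weight above $s$, and then by a subspace of the weight-$s$ part chosen to leave dimension $d$. The result is a graded nilpotent Lie algebra. Identify its simply connected group with $\R^d$, and let $X_\mu$ be the left-invariant fields of the generators. Brackets of weight at most $s$ span every tangent space. This is the first example.

For the second example, carry out this construction with $q=1$, and call the generating fields $X'_k$. Let $E$ be the field that generates the dilations of the graded group. A bracket $Y$ of the $X_k'$ with weight $w$ satisfies $[E,Y]=-wY$. Using only the first coordinate of $z$, set $X_1=E$ and $X_{k+1}=X'_k$. Since $Y$ has at most $w$ factors, $[X_1,Y]$ has weight at most $2w+1$ in the new weights, and it has at least two factors. Hence $\tilde s\le2s_1(d)+1$.

(ii) Choose a point of the open set at which the span of all brackets has maximal dimension. Near this point the span is an analytic involutive distribution of constant rank below $d$. By the Frobenius theorem there is an analytic $f$ with $\nabla f\ne0$ and $X_\mu f=0$ for all $\mu$. By \eqref{eq:log}, all Taylor coefficients in $z$ of $f\circ h_z-f$ vanish. This function is analytic in $(\theta,z)$, so it vanishes on a smaller ball for all small $z$.
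\end{proof}

\end{document}
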